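# Drift of the Consensus Value under Gain Uncertainty in Event-triggered Integrator Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Resilient event-triggered designs guarantee that agents agree despite uncertain control gains, but they leave the agreed value undetermined. We study its distance from the initial average, in units of the initial root-mean-square disagreement. The agents are single integrators in $\mathbb R^n$ on a fixed connected undirected graph with Laplacian eigenratio $\kappa$. Their gains have time-varying relative errors of size at most $\delta<1$. For sufficiently small event-triggering thresholds, the drift is $O(\kappa^{\gamma_0})$ with $\gamma_0=\frac12\tan^2(\frac12\arcsin\delta)$. Unweighted rings show that no smaller exponent is valid in all dimensions. An explicit bound with a larger exponent covers larger thresholds. As $\delta\to0$ and $\kappa\to\infty$, again with small thresholds, the worst drift $\mathcal D$ over weighted graphs satisfies $\log(1+\mathcal D^2)\sim\frac14\delta^2\log\kappa$ for every $n\ge2$. For scalar agents the coefficient is asymptotically at least $2/\pi^2$, and it stays strictly below $1/4$.**

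## I. Introduction

Event-triggered consensus reduces communication by letting an agent broadcast only when its last message has become inaccurate [2]. Amini, Zeinali, Asif, and Mohammadi [1] design such a scheme for agents whose control gains carry individual time-varying errors. Their design uses the extreme nonzero Laplacian eigenvalues $\lambda_2$ and $\lambda_N$, and its aim is exponential decay of the disagreement. Unequal gain errors, however, destroy conservation of the average, and the state transformation in [1] removes the average from the analysis. We therefore ask how far the agreed value can move, given the error level $\delta$ and the eigenratio $\kappa=\lambda_N/\lambda_2$. Three lines of earlier work bear on this question.

Firstly, robust consensus results such as [3], [4] establish convergence under uncertainty. Integrating a Lyapunov decay estimate bounds the drift by a multiple of $\delta\sqrt\kappa$, as in (6) below. The limit itself is studied in [5] for perturbations of a fixed averaging matrix, and in [6] for linear time-invariant network perturbations. Neither setting includes time-varying gains.

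Secondly, for scalar agents that communicate continuously, the problem is dual to a time-inhomogeneous Markov chain. Such chains can move far from their nominal distribution [7], and controlled walks on lattices have anomalous decay exponents [8], [9]. These results do not give the worst case over graphs, and they do not cover matrix-valued errors.

Third, consensus is the gradient flow of a quadratic function. Without errors, the worst ratio of path length to initial distance for such flows has order $\sqrt{\log\kappa}$ [10]. This is the closest quantitative result we know, and it controls only the part of the drift that is linear in $\delta$. Small errors can be absorbed using power-weighted maximal regularity [11], but the resulting exponent depends on the constant in that estimate.

This paper makes three contributions for integrator agents on undirected graphs:

1. A monotonicity formula gives an explicit drift bound, independent of the network size and the state dimension, for every threshold $\phi<(1-\delta)/(3\lambda_N)$.
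2. For every $\delta<1$ and small thresholds, we determine the least exponent of $\kappa$ that is valid in all dimensions.
3. For $\delta\to0$, $\kappa\to\infty$, and small thresholds, we show that the bound is asymptotically exact on the scale $\log(1+\mathcal D^2)$ if and only if $n\ge2$.

## II. Preliminaries and Problem Statement

Table I lists the notation for a collection $z=(z_1,\dots,z_N)$ with $z_i\in\mathbb R^n$. All graphs are fixed, connected, and undirected, with nonnegative weights. The Laplacian $L$ acts on collections as $L\otimes I_n$.

TABLE I: Notation.

| Notation | Definition | Notation | Definition |
|---|---|---|---|
| $\lvert z_i\rvert$ | Euclidean norm | $\lvert z\rvert$ | $(\lvert z_1\rvert,\dots,\lvert z_N\rvert)$ |
| $\bar z$ | $\frac1N\sum_i z_i$ | $\langle y,z\rangle$ | $\frac1N\sum_i y_i^Tz_i$ |
| $\lVert z\rVert$ | $\langle z,z\rangle^{1/2}$ | $\kappa$ | $\lambda_N/\lambda_2$ |

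We take the closed loop of [1] with $A=0$, $B=I$, and $K=-I$. A gain $-kI$ reduces to this case by rescaling time. Let $\hat x_i$ be the last value broadcast by agent $i$, with $\hat x(0)=x(0)$. Then

$$\dot x_i=(-I+\Delta_i(t))X_i,\qquad X=L\hat x,\qquad e=\hat x-x. \tag{1}$$

Agent $i$ broadcasts whenever $|e_i|\ge\phi|X_i|$ and $e_i\ne0$. The value $\phi=0$ denotes continuous communication, $\hat x=x$.

**Assumption 1.** Each $\Delta_i(t)$ is measurable, with Frobenius norm at most $\delta\in(0,1)$. Moreover, $\sigma=\phi\lambda_N$ satisfies $\eta:=1-\delta-3\sigma>0$.

Writing $f_i=\Delta_iX_i$, we have almost everywhere

$$\dot x=f-X,\qquad |f_i|\le\delta|X_i|,\qquad \|e\|\le\phi\|X\|,\qquad \|Le\|\le\sigma\|X\|. \tag{2}$$

Conversely, suppose that a locally Lipschitz curve satisfies

$$|\dot x_i+(Lx)_i|\le\delta\,|(Lx)_i|,\qquad 1\le i\le N. \tag{3}$$

Then it solves (1) with $\phi=0$ for admissible errors. Indeed, take the rank-one matrix $\Delta_i=(\dot x_i+X_i)X_i^T/|X_i|^2$, or zero when $X_i=0$.

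**Objective:** Lemma 1 shows that all agents converge to one point $x_\infty$. We seek the worst-case *drift*

$$\mathcal D_n(L,\delta,\phi)=\sup\frac{|x_\infty-\bar x(0)|}{\|x(0)-\bar x(0)\|}, \tag{4}$$

where the supremum is over admissible errors and initial states that are not in consensus.

## III. Problem Formulation

***A. Convergence and the Effect of the Threshold***: Throughout, $E=\langle x,Lx\rangle$.

**Lemma 1.** Under Assumption 1, events do not accumulate in finite time, and the agents converge exponentially to a common point. Moreover,

$$\int_t^\infty\|X\|\,dt'\le\frac1\eta\sqrt{E(t)/\lambda_2}. \tag{5}$$

*Proof.* By (2),

$$\dot E=2\langle X-Le,f-X\rangle\le-2(1-\delta-2\sigma)\|X\|^2\le-2\eta(1+\sigma)\|X\|^2.$$

Also, $\sqrt{\lambda_2E}\le\|Lx\|\le(1+\sigma)\|X\|$ and $(1-\sigma)\|X\|\le\sqrt{\lambda_NE}$. Hence $E$ and $X$ decay exponentially, and $\frac d{dt}\sqrt E\le-\eta\sqrt{\lambda_2}\|X\|$ while $E>0$. It remains to exclude accumulation of events when $\phi>0$.

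An agent broadcasts at most once per instant, because its error is then zero. After each instant, every agent has $e_i=0$ or $|e_i|<\phi|X_i|$. Since $X$ is constant between events, the next event takes positive time.

Suppose that events first accumulate at $T$, and let $\mathcal Z$ contain the agents that broadcast infinitely often before $T$. The other broadcast values are eventually constant. For $i\in\mathcal Z$ we have $\hat x_i\to x_i(T)$ and $e_i\to0$, so the triggering rule forces the limit of $X_i$ to vanish. Put $y=x_{\mathcal Z}-x_{\mathcal Z}(T)$. Near $T$ we then have $X_{\mathcal Z}=L_{\mathcal Z\mathcal Z}(y+e_{\mathcal Z})$, and therefore

$$\|\dot y\|\le2\|X_{\mathcal Z}\|\le\frac{2\lambda_N}{1-\sigma}\|y\|.$$

Since $y(T)=0$, Gronwall's inequality gives $y=X_{\mathcal Z}=e_{\mathcal Z}=0$ near $T$. No further events occur, which is a contradiction. □

Since $\dot{\bar x}=\bar f$ and $|\bar f|\le\delta\|X\|$, inequality (5) gives the elementary estimate

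$$\mathcal D_n(L,\delta,\phi)\le\delta\sqrt\kappa/\eta. \tag{6}$$

The next lemma compares small thresholds with continuous communication.

**Lemma 2.** Let $\mathcal D^0=\mathcal D_n(L,\delta,0)$. Under Assumption 1,

$$|\mathcal D_n(L,\delta,\phi)-\mathcal D^0|\le(\delta+2\mathcal D^0)\,\sigma\sqrt\kappa/\eta. \tag{7}$$

*Proof.* Fix the errors. Let $\Pi_t$ be the linear map that sends a state at time $t$ to its limit under continuous communication. Then $|\Pi_tz-\bar z|\le\mathcal D^0\|z-\bar z\|$.

The event-triggered solution satisfies $\dot x=(-I+\Delta)Lx+r$, where $r=(-I+\Delta)Le$. Thus $\frac d{dt}\Pi_tx(t)=\Pi_tr(t)$, and $\Pi_tx(t)\to x_\infty$. Because $Le$ has zero average, $|\bar r|\le\delta\sigma\|X\|$. Also $\|r\|\le2\sigma\|X\|$. Consequently,

$$|x_\infty-\Pi_0x(0)|\le(\delta+2\mathcal D^0)\,\sigma\int_0^\infty\|X\|\,dt.$$

Apply (5) and take suprema. □

***B. Upper Bound***: The following theorem replaces $\sqrt\kappa$ in (6) by a power whose exponent is quadratic in $\delta$ for small $\delta$.

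**Theorem 1.** Let Assumption 1 hold. Choose $\tau\in(0,1]$ such that $\theta=(2+1/\tau)\sigma<1-\delta$; the choice $\tau=1$ is always allowed. Define

$$b=1-\theta-\sqrt{(1-\theta)^2-\delta^2},\qquad \gamma=\frac{b}{2(2-b)}.$$

Then, for every graph and every $n$,

$$\mathcal D_n(L,\delta,\phi)^2\le(1+2\tau)\left[\Big(\frac{6\kappa}{\tau\eta^2}\Big)^{2\gamma}-1\right]. \tag{8}$$

For $\phi=0$ the exponent is

$$\gamma_0(\delta)=\frac12\cdot\frac{1-\sqrt{1-\delta^2}}{1+\sqrt{1-\delta^2}}=\frac12\tan^2\Big(\frac{\arcsin\delta}2\Big)=\frac{\delta^2}8+O(\delta^4). \tag{9}$$

*Proof.* Put $a=2-b$. Then $0<b<1$, $b=2\gamma a$, and $2b(1-\theta)-b^2=\delta^2$. Use the shifted time $s=t+s_0$, where $s_0=\tau/\lambda_N$, and define

$$Q(s)=\|x\|^2+a\,s\,E.$$

Substituting $E=\langle x,X\rangle-\langle Lx,e\rangle$ and $Lx=X-Le$ gives

$$\dot Q-\frac{2\gamma}sQ=2\langle x,f-bX\rangle-\frac{2\gamma}s\|x\|^2+2as\langle X,f-X\rangle+\mathcal R,$$

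where

$$\mathcal R=-2(1-b)\langle Lx,e\rangle-2as\langle Le,f-X\rangle.$$

Since $2(1-b)\le a$, $\|Lx\|\le2\|X\|$, and $\phi\le s\sigma/\tau$, relations (2) give $\mathcal R\le2as\theta\|X\|^2$.

We complete the square, as in the usual proof of Hardy-type inequalities. With $p=bX+2\gamma x/s$,

$$\dot Q-\frac{2\gamma}sQ\le-\frac s{2\gamma}\Big(\|f-p\|^2+\delta^2\|X\|^2-\|f\|^2\Big).$$

Agent $i$ contributes $|p_i|^2-2f_i^Tp_i+\delta^2|X_i|^2\ge(|p_i|-\delta|X_i|)^2$ to the bracket. Setting $Y=\delta sX/(2\gamma)$, we obtain the monotonicity formula

$$\frac d{ds}\big(s^{-2\gamma}Q\big)\le-2\gamma\,s^{-1-2\gamma}\,\big\|\,|x+asX|-|Y|\,\big\|^2\le0. \tag{10}$$

Let $s_1=2/(\eta^2\lambda_2)$. By (5), at that time $|x_\infty|\le\|x\|+\delta\sqrt{s_1E/2}$. We have $\delta^2\le ab$, so $\delta^2/(2a)\le2\gamma$. The Cauchy–Schwarz inequality and (10) yield

$$|x_\infty|^2\le(1+2\gamma)Q(s_1)\le G\,Q(s_0),\qquad G=\Big(\frac{6\kappa}{\tau\eta^2}\Big)^{2\gamma}. \tag{11}$$

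Finally, $Q(s_0)\le|\bar x(0)|^2+(1+2\tau)\|x(0)-\bar x(0)\|^2$. Translating all states by one vector preserves (1) and preserves $d=x_\infty-\bar x(0)$. Translate so that $\bar x(0)=d/(G-1)$. Then $x_\infty=Gd/(G-1)$, and (11) rearranges to

$$|d|^2\le(1+2\tau)(G-1)\|x(0)-\bar x(0)\|^2.\qquad\square$$

***C. Optimality of the Exponent***: The errors constructed next pass the disagreement from fast Laplacian modes to slower ones, amplifying it along the way.

**Theorem 2.** Fix $\delta\in(0,1)$, and consider thresholds with $\sigma\sqrt\kappa\le(1-\delta)/8$.

(i) For all graphs and all $n$, $\mathcal D_n(L,\delta,\phi)\le C_\delta\,\kappa^{\gamma_0(\delta)}$.

(ii) For each $\gamma'<\gamma_0(\delta)$, there are $n$ and $c>0$, independent of $N$, such that $\mathcal D_n(L,\delta,\phi)\ge c\,\kappa^{\gamma'}$ on every sufficiently large unweighted ring.

*Proof.* The hypothesis gives $\sigma\sqrt\kappa/\eta\le1/5$. By Lemma 2 it suffices to treat $\phi=0$, and then (i) follows from Theorem 1.

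*Step 1: A profile.* For (ii), assume $\gamma'=\gamma_0(\delta')$ with $0<\delta'<\delta$. Put

$$b=1-\sqrt{1-\delta'^2},\qquad \alpha=2\gamma'=\frac b{2-b},\qquad g_0(s)=s^\alpha\mathrm e^{-(1-b)s}.$$

Then $g_0'+g_0=(\alpha/s+b)g_0$. Under the Gamma density proportional to $s^{1-\alpha}g_0^2$, the means of $\alpha/s$ and $\alpha^2/s^2$ are $b(1-b)$ and $2b(1-b)^2$. Hence the mean of $(\alpha/s+b)^2$ is $2b-b^2=\delta'^2$.

The function $s^{1-\alpha}(g_0/s)^2$ is integrable, so we may cut off $g_0$ smoothly on a logarithmic scale. This gives a smooth $g$, supported in some $[s_-,s_+]\subset(0,\infty)$, and a number $\delta_1<\delta$ such that

$$\int s^{1-\alpha}(g'+g)^2\,ds<\delta_1^2\int s^{1-\alpha}g^2\,ds. \tag{12}$$

For $q>1$ and $j\in\mathbb Z$, let $a_j(t)=q^{j\gamma'}g(q^{-j}t)$. With $s_j=q^{-j}t$,

$$q^{-j}a_j=t^{\gamma'-1}s_j^{1-\gamma'}g(s_j),\qquad \dot a_j=t^{\gamma'-1}s_j^{1-\gamma'}g'(s_j).$$

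Riemann sums in $\log s$ converge uniformly in $t$ as $q\downarrow1$. By (12), we can therefore fix $q$ so that, for all $t>0$,

$$\sum_j(\dot a_j+q^{-j}a_j)^2\le\delta_1^2\sum_j(q^{-j}a_j)^2,\qquad \sum_ja_j^2\asymp t^{2\gamma'}. \tag{13}$$

*Step 2: Realization on the ring.* Choose $\xi\in(0,1)$ with $(\delta_1+\xi)/(1-\xi)\le\delta$. The ring has eigenvalues $4\sin^2(\pi l/N)$, so $\kappa\asymp N^2$. Each $q^{-j}\in[C_\xi N^{-2},1]$ is approximated, with relative error at most $\xi$, by a nonzero eigenvalue $\mu_j$. Let $l_j$ be its index.

Choose an integer $P$ with $q^P>s_+/s_-$, and identify $\mathbb R^n$ with $\mathbb C^P$, where $n=2P$. Let $v_j$ be coordinate vector number $j\bmod P$. For $s_+\le t\le t_1:=s_-N^2/C_\xi$, define

$$x_k(t)=\sum_ja_j(t)\,\mathrm e^{2\pi\mathrm i\,l_jk/N}\,v_j,\qquad 1\le k\le N.$$

We treat $t=s_+$ as the initial time. At each time, the indices with $s_j\in[s_-,s_+]$ use different coordinates. Therefore every agent has

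$$|(Lx)_k|^2=\sum_j\mu_j^2a_j^2,\qquad |\dot x_k+(Lx)_k|^2=\sum_j(\dot a_j+\mu_ja_j)^2.$$

By (13) and the choice of $\xi$, condition (3) holds. The average remains zero, while $\|x\|$ grows by a factor of order $N^{2\gamma'}$.

*Step 3: Moving the average.* For $t\ge t_1$, let $y(t)=\mathrm e^{-(t-t_1)L}x(t_1)$. The norm $|(Ly)_k|$ is still independent of $k$. Fix a unit vector $v$ and continue with

$$x_k(t)=y_k(t)+\delta v\int_{t_1}^t\|Ly\|\,dt'.$$

This curve satisfies (3), and $|x_\infty|=\delta\int_{t_1}^\infty\|\dot y\|\,dt\ge\delta\|x(t_1)\|$. □

***D. Small Errors in Low Dimension***: Theorem 2 uses many coordinates to give all agents the same $|X_i|$. In the plane, the same effect can be obtained from products with imaginary coefficients, a classical device of Salem and Zygmund [12]. Identify $\mathbb R^2$ with $\mathbb C$, and put $c_1=2/\pi^2$ and $c_2=1/4$.

**Lemma 3.** Let $n\in\{1,2\}$ and $0<c<c_n$. There exist a Laplacian $L_0$ with $\lambda_2=1$, a nonzero state $\zeta^0$ with zero average, numbers $M\ge2$ and $\xi>0$, and a compact interval $\mathcal I\subset(0,\infty)$ with the following property. Define

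$$w(t)=L_0\mathrm e^{-tL_0}\zeta^0,\qquad R(t)=\max_i|w_i(t)|,$$

$$h_i(t)=\Big(|w_i(t)|-\sum_{m\in\mathbb Z\setminus\{0\}}M^mR(M^mt)-\xi\Big)_+\mathbf 1_{\mathcal I}(t). \tag{14}$$

Then $\ell=\int\bar h\,dt$ satisfies $\ell^2\ge c\,\|\zeta^0\|^2\log M$.

*Proof.* Fix $q\in(1,\sqrt2]$ and an integer $P\ge3$. Put $\beta^2=q^2-1$ and $M=q^d$, with $d$ large. Constants $C$ below do not depend on $d$.

Take the Cartesian product of a complete graph on $P$ nodes with weights $1/P$, and $d$ single edges with weights $q^j/2$, $0\le j<d$. Its Laplacian $L_0$ has $\lambda_2=1$. At the node $(k,\omega)\in\mathbb Z_P\times\{\pm1\}^d$, set

$$W(t)=\mathrm e^{2\pi\mathrm ik/P}\,\mathrm e^{-t}\prod_{j=0}^{d-1}\big(1+\mathrm i\beta\omega_j\mathrm e^{-q^jt}\big).$$

Then $\dot W=-L_0W$ and $W$ has zero average. Its modulus $\varrho(t)$ is the same at every node. For $H(t)=t\varrho(t)$, the product telescopes to give

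$$\frac{H(t)^2}{H(qt)^2}=\mathrm e^{2(q-1)t}\,\frac{1+\beta^2\mathrm e^{-2t}}{(1+\beta^2)(1+\beta^2\mathrm e^{-2Mt})}.$$

Thus $|\log H(t)-\log H(qt)|\le t+1/(Mt)$.

Choose a power $K$ of $q$ with $2q/((q-1)K)\le\log q$, and let $\mathcal I=[K/M,1/K]$. Summing the last estimate shows that the values of $H$ at the powers of $q$ in $\mathcal I$ differ by a factor of at most $q$. Since $\varrho$ decreases, there is $H_0>0$ with

$$H_0\le t\varrho(t)\le q^3H_0,\qquad t\in\mathcal I. \tag{15}$$

Moreover, $\mathrm e^t\varrho(t)$ decreases, and

$$\varrho(0)\le\varrho(K/M)\exp\Big(\frac KM\Big(1+\sum_{j<d}q^j\Big)\Big)\le C\varrho(K/M).$$

These facts and (15) give

$$\int_{\mathcal I^c}\varrho\,dt\le CH_0,\qquad \int_{\mathcal I^c}t\varrho^2\,dt\le CH_0^2. \tag{16}$$

For $n=2$, take $\zeta^0=L_0^\dagger W(0)$ and $\xi=H_0$. Then $w=W$, and expansion in eigenvectors gives

$$\|\zeta^0\|^2=4\int_0^\infty t\varrho^2\,dt\le4q^6H_0^2(\log M+C).$$

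The intervals $M^m\mathcal I$ are disjoint. By (16), the sum in (14) therefore has integral at most $CH_0$ over $\mathcal I$. Hence $\ell\ge H_0(\log M-C)$. Choose $q$ near $1$ and then $d$ large.

For $n=1$, take real parts. Averaging over $k$ halves $\|\zeta^0\|^2$. The average of $|\operatorname{Re}W|$ is at least $\chi_P\varrho$, where

$$\chi_P=\min_\vartheta\frac1P\sum_k|\cos(\vartheta+2\pi k/P)|\longrightarrow\frac2\pi\quad(P\to\infty).$$

Also $R\le\varrho$. The same estimates show that the lower limit of $\ell^2/(\|\zeta^0\|^2\log M)$ as $d\to\infty$ is at least $\chi_P^2/(2q^6)$. This number can be made arbitrarily close to $c_1$. □

Let $\mathcal D_n^*(\kappa,\delta,\sigma)$ be the supremum of $\mathcal D_n(L,\delta,\sigma/\lambda_N)$ over graphs of any size with eigenratio at most $\kappa$.

**Theorem 3.** Let $\delta\to0$, $\kappa\to\infty$, and $\sigma\sqrt\kappa\to0$, at arbitrary relative rates. Put

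$$\mathcal F_n=\frac{\log\big(1+\mathcal D_n^*(\kappa,\delta,\sigma)^2\big)}{\delta^2\log\kappa}.$$

Then $\mathcal F_n\to1/4$ for every $n\ge2$. For scalar agents, there is an absolute constant $c_0>0$ such that

$$\frac2{\pi^2}\le\liminf\mathcal F_1\le\limsup\mathcal F_1\le\frac{1-c_0}4.$$

*Proof.* Steps 1–3 treat $\sigma=0$.

*Step 1: Upper bound.* Bernoulli's inequality and (8) give $\log(1+\mathcal D_n^{*2})\le(1+2\tau)\log G$. Using (9) and then letting $\tau\downarrow0$ gives $\limsup\mathcal F_n\le1/4$.

*Step 2: Lower bounds.* It suffices to consider $n\in\{1,2\}$. We accumulate a small bias over many time scales, in the spirit of [13]. Fix the objects of Lemma 3, and let $\zeta$ solve

$$\dot\zeta=-L_0\zeta+\delta h,\qquad \zeta(0)=\zeta^0.$$

Put $\varepsilon=\delta\ell/\|\zeta^0\|^2$ and $y=1+\varepsilon\zeta$. Since $h$ is bounded and compactly supported, uniformly in $t$ and in the node,

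$$y=1+O(\delta),\qquad \frac{L_0y}y=\varepsilon\big(w+O(\delta\mathrm e^{-t})\big). \tag{17}$$

Form the Cartesian product of $J$ copies of the graph, multiplying the weights of copy $m$ by $M^m$. Its eigenratio is at most $\lambda_{\max}(L_0)M^J$. At the node $(i_0,\dots,i_{J-1})$, define

$$x(t)=\prod_{m=0}^{J-1}y_{i_m}(M^mt).$$

The product rule gives

$$\frac{Lx}x=\sum_mM^m\Big(\frac{L_0y}y\Big)_{i_m}(M^mt),\qquad \frac{\dot x+Lx}x=\delta\varepsilon\sum_mM^m\Big(\frac hy\Big)_{i_m}(M^mt).$$

If term $m$ of the second sum is nonzero, then (14) implies $M^mR(M^mt)>\sum_{k\ne m}M^kR(M^kt)$. So at most one term is nonzero. If none is, condition (3) holds trivially.

Otherwise, let $s=M^mt\in\mathcal I$. The sum $\sum_{k\in\mathbb Z}M^k\mathrm e^{-M^ks}$ is bounded on $\mathcal I$. Hence (14) and (17) give

$$\Big|\frac{Lx}x\Big|\ge\varepsilon M^m\big(h_{i_m}(s)+\xi-C\delta\big),\qquad \Big|\frac{\dot x+Lx}x\Big|\le\delta\varepsilon M^m\big(h_{i_m}(s)+C\delta\big),$$

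with $C$ independent of $J$. Thus (3) holds for all $J$ once $\delta$ is small enough.

The initial average is $1$. Both $\|x(0)\|^2=(1+\varepsilon^2\|\zeta^0\|^2)^J$ and $x_\infty=(1+\varepsilon\delta\ell)^J$ equal

$$U=\big(1+\delta^2\ell^2/\|\zeta^0\|^2\big)^J.$$

The ratio in (4) is therefore $\sqrt{U-1}$. Taking $J=\lfloor\log_M(\kappa/\lambda_{\max}(L_0))\rfloor$, we obtain

$$\log(1+\mathcal D_n^{*2})\ge J\log(1+c\,\delta^2\log M).$$

Hence $\liminf\mathcal F_n\ge c$ for every $c<c_n$.

*Step 3: Strict improvement for $n=1$.* We claim that there is $c_0\in(0,1)$ such that, for all small $\delta$, every scalar solution on every graph satisfies

$$Q(8T)\le8^{2\gamma(1-c_0)}Q(T),\qquad T\ge s_0. \tag{18}$$

Suppose otherwise. After rescaling time, $L$, and $x$, there is a sequence of graphs and solutions on $1\le s\le8$ with

$$\delta\to0,\qquad Q(1)=1,\qquad Q(8)\ge8^{2\gamma(1-o(1))}.$$

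By (10), $Q\to1$ uniformly and $|x+asX|-|Y|\to0$ in $L^2(1,8)$. Since $asX=(b/\delta)Y$ and $b\le\delta^2$, the functions $Y$ are bounded in $L^2(1,8)$. Consequently, $X$ and $\dot x$ are $O(\delta)$ in that space. Writing $\rho=|x(1)|$ and using $E=\langle x,X\rangle$, we obtain

$$\|\rho\|\to1,\qquad |Y|-\rho\to0\ \text{ in }L^2(1,8).$$

Let $z=x-\mathrm e^{-(s-1)L}x(1)$. Then $\dot z+Lz=f$ and $z(1)=0$. Expanding $\|f\|^2$ and integrating gives

$$\int_1^8\|Lz\|^2\,ds\le\int_1^8\|f\|^2\,ds\le\delta^2\int_1^8\|X\|^2\,ds.$$

Thus $v(s)=\frac\delta{2\gamma}L\mathrm e^{-(s-1)L}x(1)$ satisfies $Y-sv\to0$ in $L^2(1,8)$.

Since $\dot v=-Lv$, the norm $\|v\|$ decreases, and so $\|v(3/2)\|$ is bounded. The bound $\lambda\mathrm e^{-\lambda/2}\le1$ then shows that $sv(s)$ is uniformly Lipschitz on $[2,8]$. Define $Z_s=\rho\operatorname{sign}v(s)$ entrywise, with $\operatorname{sign}0=1$. It follows that

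$$\|sv(s)-Z_s\|=\big\|\,|sv(s)|-\rho\,\big\|\to0\quad\text{uniformly on }[2,8].$$

Each entry of $Z_s$ takes only the values $\pm\rho_i$. Hence the *squared* distances $\|Z_s-Z_{s'}\|^2$ obey the triangle inequality. Dividing $[2,8]$ into $k$ equal parts gives

$$\|Z_2-Z_8\|^2\le k\,(C/k+o(1))^2.$$

Since $k$ is arbitrary, $\|Z_2-Z_8\|\to0$. Therefore $\langle2v(2),8v(8)\rangle\to1$. But symmetry of $L$ gives

$$\langle2v(2),8v(8)\rangle=16\|v(5)\|^2\to16/25.$$

This contradiction proves (18).

The interval $[s_0,s_1]$ contains at least $\lfloor\log_8\kappa\rfloor$ consecutive windows $[T,8T]$. Thus (11) holds with $G$ replaced by $G\cdot8^{-2\gamma c_0\lfloor\log_8\kappa\rfloor}$, which still exceeds $1$. Repeating the end of that proof and Step 1 gives $\limsup\mathcal F_1\le(1-c_0)/4$.

*Step 4: Positive thresholds.* Step 2 shows that $\mathcal D_n^*(\kappa,\delta,0)/\delta\to\infty$. By Lemma 2, $\mathcal D_n^*(\kappa,\delta,\sigma)=(1+o(1))\mathcal D_n^*(\kappa,\delta,0)$. This changes $\mathcal F_n$ by a factor $1+o(1)$. □

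**Remark 1.** For $A=0$, every threshold returned by [1, Theorem 1] satisfies $\sigma<1/\kappa$. To see this, use the symbols of [1]. Block rows 1, 6, and 8 of its inequality (13) imply $\|\boldsymbol M_{[n]}\|^2/\gamma<\epsilon_2\lambda_2^2$. Block rows 2 and 4 imply $\tau_4>\epsilon_2\lambda_N^4$. Therefore $\phi=(\tau_4\gamma)^{-1/2}<\lambda_2/\lambda_N^2$. These thresholds fall within Theorems 2 and 3 for large $\kappa$. Our results do not require that inequality to be feasible for the given $\delta$.

**Remark 2.** For $n=1$, $\phi=0$, and fixed errors, $x_\infty=\sum_i\pi_ix_i(0)$ with $\sum_i\pi_i=1$. The squared supremum in (4) over initial states is then $N\sum_i\pi_i^2-1$. Hence $1+\mathcal D_1^2$ is the worst factor by which data-independent gain errors inflate the variance of an average of i.i.d. measurements.

**Remark 3.** The results extend to $\dot x_i=Ax_i+u_i$ with the open-loop estimates of [1], provided that $A+A^T$ is a multiple of $I$. This includes fully actuated oscillators. The substitution $x_i\mapsto\mathrm e^{-At}x_i$ gives (1) and preserves the triggering rule and the error bound. The drift then concerns the initial point of the agreed trajectory.

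## IV. Numerical Examples

Table II evaluates the two upper bounds for $\delta=0.1$, $\sigma=0.03$, and $\tau=1/4$. The entries are rounded upward and hold for every $N$ and $n$.

TABLE II: Guaranteed drift for different eigenratios.

| $\kappa$ | Elementary bound (6) | Bound from (8) |
|---|---|---|
| $10^2$ | 1.24 | 0.20 |
| $10^4$ | 12.4 | 0.25 |
| $10^6$ | 124 | 0.29 |

**Effect of the agent model:** The bounds do not extend to all controllable agents. Consider the model $\ddot r_i=-\mu\dot r_i+u_i$ simulated in [1], with $K=-[k_1,k_2]$, $k_1,k_2>0$, and continuous communication. On an even ring, take $r_i(0)=(-1)^i$, zero velocities, and $\Delta_i=[(-1)^i\delta k_1,0]$. Then $r_i=\bar r+(-1)^iz$, where

$$\ddot z+(\mu+k_2\lambda_N)\dot z+k_1\lambda_Nz=0,\qquad \ddot{\bar r}+\mu\dot{\bar r}=\delta k_1\lambda_Nz.$$

Integrating both equations gives $\bar r(\infty)=\delta(1+k_2\lambda_N/\mu)$. A nominal convergence rate of $0.4$ requires $\mu+k_2\lambda_2\ge0.8$. With $\mu=0.5$, as in [1], the drift is therefore at least $0.6\,\delta\kappa$.

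## V. Conclusion

For integrator networks with small thresholds, time-varying gain errors move the consensus value by $O(\kappa^{\gamma_0(\delta)})$ times the initial disagreement. No smaller exponent holds in all dimensions. For small errors and large eigenratios, planar agents already attain the leading coefficient of $\log(1+\mathcal D^2)$, whereas scalar agents do not. The exact scalar coefficient remains open, as do the exact exponent for fixed $n$ and $\delta$ and the optimal dependence on larger thresholds.
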